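\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newtheorem{pb}{Problem}
\newenvironment{pf}{\par{\it Proof:~}}{\hfill$\square$\par\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\Eu}{E_{\mathrm u}}
\newcommand{\Es}{E_{\mathrm s}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
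\DeclareMathOperator{\sinhc}{sinhc}

\begin{document}
\title{\LARGE Lyapunov instability conditions for reaction-diffusion-ODE systems:\\ exact feasibility, growth of solutions and mode counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a scalar reaction-diffusion equation with constant coefficients on an interval, coupled to a linear ODE through a Dirichlet input and a Neumann output. Bajodek, Lhachemi and Valmorbida gave a direct and a converse Lyapunov condition that are sufficient for instability, and conjectured that they are necessary. We settle the conjecture for Legendre projections. It is false for the direct condition: outside an explicit degenerate set, the linear matrix inequality is feasible at every order $n$. Instability shows instead in the factorial growth of the smallest normalized solution, which we determine up to a power of $n$. We then give a modified inequality that is feasible at some order exactly when no eigenvalue is imaginary. Each of its solutions yields the exact number of unstable eigenvalues. The conjecture is true for the converse condition whenever the converse functional exists. Its matrix then counts the unstable eigenvalues, from an explicit order that depends only on the ODE dimension and on bounds for the coefficients.
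\end{abstract}

\section{Introduction}

A diffusion process regulated from its boundary by a finite-dimensional controller is an interconnection of a partial differential equation (PDE) and an ordinary differential equation (ODE). The loop can be unstable when both parts are stable, so it has to be analyzed as a whole. This paper is about finite-dimensional tests that prove instability, and about what they reveal of the unstable modes.

Most Lyapunov tests for these loops are sufficient conditions of stability. They are linear matrix inequalities (LMIs) built from Legendre polynomials~\cite{BSG}, modal decompositions~\cite{LP} or integral operators with polynomial kernels~\cite{DSWP}. Bajodek, Lhachemi and Valmorbida~\cite{BLV} obtained sufficient conditions of instability by restricting a Lyapunov functional to a finite-dimensional space of states. Their direct condition \cite[Theorem~3]{BLV} is the infeasibility of an LMI. Their converse condition \cite[Corollary~2]{BLV} is the failure of positive definiteness of a projection of the solution of the Lyapunov equation. On numerical evidence, they conjectured that these conditions are also necessary.

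Two other lines of work are close to ours. For time-delay systems, positivity of a finite projection of the converse functional is necessary and sufficient for stability, from an order computed with the delay Lyapunov matrix~\cite{GEM,BGS}. Approximating that functional also proves the necessity of Legendre LMIs~\cite{BSG2}. Separately, inertia theorems relate the unstable eigenvalues of a matrix~\cite{OS} or a generator~\cite{SC} to the negative eigenvalues of a solution of the full Lyapunov inequality. They do not say which finite projection retains this information. For one-dimensional parabolic PDEs, rigorous counts have recently been obtained by computer-assisted spectral enclosures~\cite{BCZ}.

In this paper, we work with the system of~\cite{BLV} and Legendre polynomials, and prove three results.
\begin{itemize}
\item We determine exactly when the direct condition holds (Theorem~\ref{thm:feas}). It detects only two degenerate situations, at any order, so the conjecture fails for it. For every other system that is not asymptotically stable, we find the size of the smallest normalized solution up to a power of the order (Theorem~\ref{thm:growth}). This size distinguishes asymptotic stability, marginal stability, polynomial growth of each degree and exponential growth.
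\item We give an LMI, built from the same matrices, whose solutions certify the exact number of unstable eigenvalues (Theorem~\ref{thm:lmi}). It is feasible for every system without imaginary eigenvalues, at an order sublogarithmic in the resolvent norm. No countable family of semialgebraic tests can certify all marginal cases (Proposition~\ref{prop:marginal}).
\item Whenever the converse functional exists, its projection counts the unstable eigenvalues from an explicit order $n^*$ (Theorem~\ref{thm:conv}). This proves the conjecture for the converse condition in a stronger form. The order $n^*$ involves neither the functional nor the distance from the spectrum to the imaginary axis.
\end{itemize}

Section~II introduces the system and the two conditions. Section~III establishes the spectral properties that we need. Section~IV contains the main results, and Section~V applies them to two examples.

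\textit{Notation:} The data are real and the function spaces are complex. We write $|\cdot|$ for the Euclidean and induced norms, $|\cdot|_F$ for the Frobenius norm, $\He(X)=X+X^*$, $\mathbf{i}=\sqrt{-1}$ and $\sinhc\sigma=\sinh(\sigma)/\sigma$. The usual scalar products of $L^2(0,1)$ and $\cH=\mathbb{C}^{n_x}\times L^2(0,1)$ are denoted by $\langle\cdot,\cdot\rangle$, are linear in the first argument, and have norm $\|\cdot\|$. The components of $u\in\cH$ are $(x_u,z_u)$, and $uv^*$ is the operator $y\mapsto\langle y,v\rangle u$. The polynomials of degree at most $k$ form the space $\mathbb{P}_k$. For a Hermitian form, matrix or operator, $\ind$ is the largest dimension of a subspace on which it is negative definite. Finally, $a_n\lesssim b_n$ means that $a_n\le n^cb_n$ for all large $n$, where $c$ and the threshold depend only on the system.

\section{Problem statement}

\subsection{The interconnected system}

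Consider
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
\dot x(t)&=Ax(t)+B\partial_\theta z(t,\theta_o),\\
\partial_tz(t,\theta)&=(\nu\partial_{\theta\theta}+\lambda)z(t,\theta),\qquad\theta\in(0,\theta_i),\\
z(t,0)&=Cx(t),\qquad z(t,\theta_i)=0,
\end{aligned}\right.
\end{equation}
with $A\in\mathbb{R}^{n_x\times n_x}$, $B,C^\top\in\mathbb{R}^{n_x}$, $\lambda\in\mathbb{R}$, $\nu,\theta_i>0$ and $\theta_o\in[0,\theta_i]$. The converse condition of~\cite{BLV} uses the energy $|x|^2+w\int_0^{\theta_i}|z|^2$, with a weight $w>0$. In the variables $\theta/\theta_i$, $\nu t/\theta_i^2$ and $\sqrt{w\theta_i}\,z$, the data $(A,B,C,\lambda,\theta_o)$ become
\[
\big(\theta_i^2A/\nu,\ \sqrt{\theta_i/w}\,B/\nu,\ \sqrt{w\theta_i}\,C,\ \theta_i^2\lambda/\nu,\ \theta_o/\theta_i\big).
\]
Both conditions are invariant under this change, so we take $\nu=\theta_i=w=1$ throughout. The system is then $\dot u=\cA u$, where
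\begin{equation}\label{eq:A}
\cA(x,z)=\big(Ax+Bz'(\theta_o),\ z''+\lambda z\big)
\end{equation}
has the domain $\cD$ given by
\[
\cH^1=\{(x,z):z\in H^1(0,1),\ z(0)=Cx,\ z(1)=0\},\qquad \cD=\{(x,z)\in\cH^1:z\in H^2(0,1)\}.
\]
With the norm $(\|u\|^2+\|z_u'\|^2)^{1/2}$, the space $\cH^1$ is densely and compactly embedded in $\cH$, and $\cD$ is dense in $\cH^1$.

To measure the data, fix a number $g$ and a positive integer $m$ such that
\begin{equation}\label{eq:m}
g\ge\max\{1,|B|^2,|C|^2\},\qquad m^2\ge450g^2+9|\lambda|+14|A-\lambda I|_F,
\end{equation}
and put $\omega=m^2/9$.

\subsection{Legendre decomposition}

Let $l_0,l_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Put $\Phi_n=[l_0\ \cdots\ l_{n-1}]^\top$ and define $\Delta_n$ by $\Phi_n'=\Delta_n\Phi_n$. We identify $H_n=\mathbb{C}^{n_x}\times\mathbb{P}_{n-1}$ with $\mathbb{C}^{n_x+n}$ through this basis, and set
\[
\mathbf{A}_n=\begin{bmatrix}A&B\Phi_n^\top(\theta_o)\Delta_n^\top\\0&\lambda I+(\Delta_n^\top)^2\end{bmatrix},\qquad
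\Gamma_n=\begin{bmatrix}C&-\Phi_n^\top(0)\\0&-\Phi_n^\top(1)\end{bmatrix}.
\]
Then $D_n:=H_n\cap\cD=\ker\Gamma_n$, and $\cA u=\mathbf{A}_nu$ on $D_n$. Let the columns of $\Pi_n$ be a real orthonormal basis of $D_n$.

The classical identity $\int_0^1\theta(1-\theta)|z'|^2\,\mathrm{d}\theta=\sum_jj(j+1)|\langle z,l_j\rangle|^2$ gives
\begin{equation}\label{eq:jackson}
\dist(u,H_n)\le\frac{\|z_u'\|}{2n},\qquad u\in\cH^1.
\end{equation}
For $n\ge3$, define $\cI_n:\cD\to D_n$ by $\cI_n(x,z)=(x,p)$, where $p$ has the boundary values of $z$ and $p''$ is the orthogonal projection of $z''$ on $\mathbb{P}_{n-3}$. The function $e=z-p$ vanishes at both ends, so $\|e\|\le\sup|e'|\le\|e''\|$. Hence
\begin{equation}\label{eq:interp}
\|u-\cI_nu\|+\|\cA(u-\cI_nu)\|\le(2+|B|+|\lambda|)\dist(z_u'',\mathbb{P}_{n-3}).
\end{equation}

\subsection{Problem statement}

\begin{defn}
System~\eqref{eq:sys} is \emph{globally asymptotically stable} (GAS) if its origin is Lyapunov stable and attracts every solution in $\cH$. It is \emph{hyperbolic} if $\cA$ has no eigenvalue on $\mathbf{i}\mathbb{R}$. We denote by $N$ the number of eigenvalues of $\cA$ with positive real part, counted with algebraic multiplicity.
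\end{defn}

The direct condition of~\cite{BLV} states that~\eqref{eq:sys} is not GAS if, for some $n$, no real symmetric matrix $\Psi$ satisfies
\begin{equation}\label{eq:direct}
\Psi\succ0,\qquad\Pi_n^\top\He(\Psi\mathbf{A}_n)\Pi_n\prec0.
\end{equation}
The matrices $\Psi$ and $\He(\Psi\mathbf{A}_n)$ are called $\Psi_n^+$ and $\Psi_n^-$ there.

A \emph{converse functional} is a bounded Hermitian form $\cV$ on $\cH$ such that
\begin{equation}\label{eq:lyap}
\cV(\cA u,v)+\cV(u,\cA v)=-\langle u,v\rangle,\qquad u,v\in\cD.
\end{equation}
Let $V_n$ be the matrix of its restriction to $H_n$. The converse condition, formulated in~\cite{BLV} for $\theta_o=\theta_i$, states that~\eqref{eq:sys} is not GAS if some $V_n$ is not positive definite.

\begin{pb}
Find exactly which systems each condition detects, and obtain finite-dimensional Lyapunov certificates for the value of $N$.
\end{pb}

\section{Spectral analysis}

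\subsection{An energy estimate}

The trace $z'(\theta_o)$ is not controlled by the norm of $\cH^1$. An equivalent scalar product removes this difficulty. Put $\cA_0(x,z)=((A-\lambda I)x,0)$.

\begin{lem}\label{lem:form}
There are an operator $\cT$ on $\cH$ with $\|\cT-I\|\le1/5$ and a linear map $\cK:\cH^1\to\cH$ with the following properties. For the scalar product $(u,v)_\star=\langle\cT u,\cT v\rangle$, we have $\|\cK u\|_\star\le10g\|z_u'\|$. Moreover, the form
\begin{equation}\label{eq:form}
\fa(u,v)=-\langle z_u',z_v'\rangle+(\lambda u+\cA_0u+\cK u,v)_\star,\qquad u,v\in\cH^1,
\end{equation}
satisfies $\fa(u,v)=(\cA u,v)_\star$ when $u\in\cD$.
\end{lem}

The proof is in Appendix~\ref{app:form}. We write $\cM=\cT^*\cT$. By Lemma~\ref{lem:form} and~\eqref{eq:jackson},
\begin{equation}\label{eq:star}
\tfrac45\|u\|\le\|u\|_\star\le\tfrac65\|u\|,\qquad\dist_\star(u,H_n)\le\frac{3}{5n}\|z_u'\|\quad(u\in\cH^1).
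\end{equation}
The Hilbert--Schmidt norm of $\cA_0$ for the new scalar product is at most $\frac32|A-\lambda I|_F$.

\begin{lem}\label{lem:gen}
For $u\in\cH^1$,
\begin{equation}\label{eq:garding}
2\re\fa(u,u)\le-\|z_u'\|^2+2\omega\|u\|_\star^2.
\end{equation}
The operator $\cA$ has compact resolvent and generates an analytic semigroup with $\|e^{t\cA}\|_\star\le e^{\omega t}$. Its $\star$-adjoint $\cA^\dagger$ has its domain in $\cH^1$, and $\fa(v,v)=(v,\cA^\dagger v)_\star$ on that domain. For a constant $c$ that depends only on $m$,
\begin{equation}\label{eq:analytic}
\|\cA e^{t\cA}\|\le c/t\quad(0<t\le1),\qquad\|(\mathbf{i}\xi-\cA)^{-1}\|\le c/|\xi|\quad(\xi\in\mathbb{R},\ |\xi|\ge c).
\end{equation}
\end{lem}
\begin{pf}
If $\|u\|_\star=1$, then~\eqref{eq:m} gives
\[
\big|\fa(u,u)+\|z_u'\|^2\big|\le|\lambda|+\tfrac32|A-\lambda I|_F+10g\|z_u'\|\le\omega+\tfrac12\|z_u'\|^2.
\]
This yields~\eqref{eq:garding} and $|\im\fa(u,u)|\le2\omega-\re\fa(u,u)$. Thus $-\fa$ is a densely defined closed sectorial form, with a sector that depends only on $m$. The operator associated with $\fa$ therefore generates an analytic semigroup, its bounds depend only on the sector, and its adjoint is associated with the adjoint form \cite[Sections VI.2 and IX.1]{Kato}. Its resolvent is compact because $\cH^1$ embeds compactly in $\cH$.

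This operator extends $\cA$ by Lemma~\ref{lem:form}. If $u$ is in its domain, testing~\eqref{eq:form} with $v=(0,\varphi)$, $\varphi\in C_c^\infty(0,1)$, shows that $\varphi\mapsto\langle z_u',\varphi'\rangle$ is bounded in $L^2$. Hence $u\in\cD$, and the two operators coincide.
\end{pf}

Consequently, each right half-plane contains finitely many eigenvalues, and $\cH=\Eu\oplus\Es$. Here $\Eu$ is the finite-dimensional spectral subspace for $\re s\ge0$, and the semigroup decays exponentially on the invariant subspace $\Es$. The system is GAS exactly when $\Eu=\{0\}$.

\subsection{Inertia}

The next lemma is a form of the classical inertia theorem~\cite{OS,SC}.

\begin{lem}\label{lem:inertia}
Let $\mathcal{G}$ be $\cA$ or $\cA^*$, and let $\mathcal{W}$ be a bounded Hermitian form. Suppose that $2\re\mathcal{W}(\mathcal{G}u,u)\le-c\|u\|^2$ on the domain of $\mathcal{G}$, with $c>0$. Then~\eqref{eq:sys} is hyperbolic, $\ind\mathcal{W}=N$, and $\mathcal{W}(u,\cdot)=0$ implies $u=0$.
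\end{lem}
\begin{pf}
The operator $\cA^*$ has a decomposition of the same kind, with the same $N$, so we treat $\cA$. An eigenvector with an imaginary eigenvalue violates the inequality. Integrating along trajectories, forward on $\Es$ and backward on $\Eu$, shows that $\mathcal{W}$ is positive definite on $\Es$ and negative definite on $\Eu$. Since $\dim\Eu=\operatorname{codim}\Es=N$, the index is $N$. If $\mathcal{W}(u,\cdot)=0$ and $u=u^{\mathrm u}+u^{\mathrm s}$, then $\mathcal{W}(u^{\mathrm s},u^{\mathrm s})=\mathcal{W}(u^{\mathrm u},u^{\mathrm u})$, so both components vanish.
\end{pf}

\section{Lyapunov analysis}

\subsection{Lyapunov functional}

\begin{lem}\label{lem:exist}
A converse functional exists if $s+\bar s'\ne0$ for all eigenvalues $s,s'$ of $\cA$. In particular, it exists if~\eqref{eq:sys} is GAS, and it is then positive definite.
\end{lem}
\begin{pf}
Let $E_1$ be the spectral subspace for $\re s\ge-2\omega$, and $E_2$ its invariant complement. If $u$ or $v$ lies in $E_2$, set $\cV(u,v)=\int_0^\infty\langle e^{t\cA}u,e^{t\cA}v\rangle\,\mathrm{d}t$. The integrand is $O(e^{-\omega t})\|u\|\|v\|$, and~\eqref{eq:lyap} holds for such pairs. On $E_1\times E_1$, equation~\eqref{eq:lyap} is a matrix Lyapunov equation, which has a Hermitian solution by the assumption. Positivity in the GAS case was shown in the proof of Lemma~\ref{lem:inertia}.
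\end{pf}

\subsection{Direct Lyapunov condition}

\begin{defn}
System~\eqref{eq:sys} is \emph{degenerate} if the pair $(A,C)$ is not detectable, or if $\lambda\ge0$ and $\lambda$ is an eigenvalue of $A-BC$.
\end{defn}

\begin{thm}\label{thm:feas}
For every $n\ge2$, the LMI~\eqref{eq:direct} is infeasible if and only if system~\eqref{eq:sys} is degenerate.
\end{thm}
\begin{pf}
Let $(x,z)\in D_n$ be an eigenvector with eigenvalue $s$. Since $z$ is a polynomial and $z''=(s-\lambda)z$, either $z=0$ or $s=\lambda$. The first case means $Ax=sx$ and $Cx=0$. The second means $z=(1-\theta)Cx$ and $(A-BC)x=\lambda x$. Conversely, any such $x\neq0$ gives an eigenvector in $D_2$. So the system is degenerate exactly when $D_n$ contains an eigenvector $u$ with $\re s\ge0$.

Such a vector gives $2\re\langle\Psi u,\mathbf{A}_nu\rangle=2\re(s)\langle\Psi u,u\rangle\ge0$, which excludes~\eqref{eq:direct}. If there is none, the Hautus test \cite[Chapter~3]{ZDG} provides a real $L$ such that $\mathbf{A}_n+L\Gamma_n$ is Hurwitz. A Lyapunov matrix of $\mathbf{A}_n+L\Gamma_n$ solves~\eqref{eq:direct}, because $\Gamma_n\Pi_n=0$.
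\end{pf}

Raising the order therefore never enlarges the detected set. The LMI nevertheless carries information on stability, through the number
\begin{equation}\label{eq:kappa}
\kappa_n=\inf\big\{|\Psi|:\ \Psi\succ0,\ \Pi_n^\top\He(\Psi\mathbf{A}_n)\Pi_n\preceq-I\big\},\qquad n\ge2.
\end{equation}
It is positive, and it is nondecreasing in $n$ because solutions can be restricted to smaller spaces. For an eigenvalue $s\ne\lambda$ with $\re s\ge0$, let $q(s)$ be the length of its longest Jordan chain, and put
\[
\rho_n(s)=\frac{4^n\,n!}{|s-\lambda|^{n/2}},\qquad
\gamma(s)=\begin{cases}2&\text{if }\re s>0,\\2-1/q(s)&\text{if }\re s=0.\end{cases}
\]
By the preceding proof, a nondegenerate system has $s\neq\lambda$ for every eigenvalue with $\re s\ge0$.

\begin{thm}\label{thm:growth}
Assume that system~\eqref{eq:sys} is not degenerate. If it is GAS, then $\kappa_n$ is bounded. Otherwise there is $c>0$ such that, for all large $n$,
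\begin{equation}\label{eq:growth}
n^{-c}\max_s\rho_n(s)^{\gamma(s)}\le\kappa_n\le n^{c}\max_s\rho_n(s)^{\gamma(s)},
\end{equation}
where $s$ ranges over the eigenvalues of $\cA$ with $\re s\ge0$.
\end{thm}

The proof uses two-sided estimates of the distance from unstable modes to polynomials. Write $\Eu=\bigoplus_bE_b$, where $E_b$ is spanned by one Jordan chain of length $q_b$ for an eigenvalue $s_b$. Let $\pi_b$ be the projection on $E_b$ along $\Es$ and the other blocks.

\begin{lem}\label{lem:modes}
Assume that system~\eqref{eq:sys} is neither degenerate nor GAS.
\begin{itemize}
\item[(a)] Uniformly for $u\in E_b$, we have $\|u-\cI_nu\|+\|\cA(u-\cI_nu)\|\lesssim\|u\|/\rho_n(s_b)$.
\item[(b)] For large $n$, there is a bounded operator $\cJ_n:\cH\to\Eu$ that is the identity on $\Eu$, vanishes on $H_n$, and satisfies $\|\pi_b\cJ_n\|\lesssim\rho_n(s_b)$ for all $b$.
\end{itemize}
\end{lem}

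Lemma~\ref{lem:modes} is proved in Appendix~\ref{app:modes}. We now prove Theorem~\ref{thm:growth}.

\begin{pf}
The data are real, so a real matrix admissible in~\eqref{eq:kappa} satisfies the same inequalities on complex vectors. Likewise, the real part of an admissible Hermitian matrix is admissible and has no larger norm. In the GAS case, $V_n$ is admissible by Lemma~\ref{lem:exist}, so $\kappa_n$ is bounded. Assume now that the system is not GAS.

\emph{Lower bound.} Fix $b$. Let $v(t)\in E_b$ be the trajectory starting at the last vector of the chain, so that $\|v(t)\|\ge c_1t^{q_b-1}e^{t\re s_b}$ with $c_1>0$. Put $u(t)=\cI_nv(t)\in D_n$. Then $\dot u=\cA u+r$, where
\[
r=(\cI_n-I)\cA v+\cA(I-\cI_n)v\in H_n.
\]
By Lemma~\ref{lem:modes}(a), for large $n$ we have $\frac12\|v\|\le\|u\|\le2\|v\|$ and $\|r\|\le\varepsilon_n\|u\|$, with $0<\varepsilon_n\lesssim1/\rho_n(s_b)$.

Let $\Psi$ be admissible, $\kappa=|\Psi|$ and $W(t)=\langle\Psi u,u\rangle\ge0$. Since $\|\Psi u\|^2\le\kappa W$,
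\[
\dot W\le-\|u\|^2+2\varepsilon_n\|u\|\sqrt{\kappa W}\le-\tfrac12\|u\|^2+2\kappa\varepsilon_n^2W.
\]
Multiply by $e^{-2\kappa\varepsilon_n^2t}$ and integrate. Using $W(0)\le\kappa\|u(0)\|^2$, we obtain
\[
\int_0^\infty t^{2q_b-2}e^{2(\re s_b-\kappa\varepsilon_n^2)t}\,\mathrm{d}t\le c_2\kappa,
\]
with $c_2$ independent of $n$ and $\Psi$. If $\re s_b>0$, convergence forces $\kappa>\re(s_b)/\varepsilon_n^2$. If $\re s_b=0$, the integral is a positive constant times $(\kappa\varepsilon_n^2)^{1-2q_b}$, so $\kappa\ge c_3\varepsilon_n^{-(2-1/q_b)}$ with $c_3>0$. This proves the lower bound.

\emph{Upper bound.} Let $A_b=\cA|_{E_b}$. For linear maps $L_b$ on $E_b$, chosen below, put
\[
\tilde\cA=\cA-\sum_bL_b\pi_b\cJ_n.
\]
This bounded perturbation of $\cA$ agrees with $\cA$ on $D_n$. Its trajectories $u=u^{\mathrm s}+\sum_bu_b$ satisfy
\[
\dot u^{\mathrm s}=\cA u^{\mathrm s},\qquad\dot u_b=(A_b-L_b)u_b-L_b\pi_b\cJ_nu^{\mathrm s}.
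\]
The component $u^{\mathrm s}$ decays exponentially, independently of $n$. Young's convolution inequality gives
\begin{equation}\label{eq:young}
\int_0^\infty\|u_b\|^2\,\mathrm{d}t\lesssim\Big(\int_0^\infty\|e^{t(A_b-L_b)}\|^2\,\mathrm{d}t+\rho_n(s_b)^2\int_0^\infty\|e^{t(A_b-L_b)}L_b\|^2\,\mathrm{d}t\Big)\|u(0)\|^2.
\end{equation}
If $\re s_b>0$, take $L_b=(s_b+1)I$. The bracket is then $O(\rho_n(s_b)^2)$.

If $\re s_b=0$, we use a low-gain scaling~\cite{Lin}. In the Jordan basis, $A_b=s_bI+S$, where $S\mathbf{e}_1=0$ and $S\mathbf{e}_{j+1}=\mathbf{e}_j$. The pair $(S,\mathbf{e}_1^\top)$ is observable, so $S_0=S-\ell\mathbf{e}_1^\top$ is Hurwitz for some fixed vector $\ell$. For $0<\delta\le1$, put $\Theta=\operatorname{diag}(1,\delta,\dots,\delta^{q_b-1})$ and $L_b=\delta\Theta\ell\mathbf{e}_1^\top$. Then
\[
e^{t(A_b-L_b)}=e^{s_bt}\Theta e^{\delta tS_0}\Theta^{-1},\qquad e^{t(A_b-L_b)}L_b=\delta e^{s_bt}\Theta e^{\delta tS_0}\ell\mathbf{e}_1^\top.
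\]
The bracket in~\eqref{eq:young} is $O(\delta^{1-2q_b}+\delta\rho_n(s_b)^2)$. For $\delta=\rho_n(s_b)^{-1/q_b}$, it is $O(\rho_n(s_b)^{2-1/q_b})$.

The form $\int_0^\infty\langle e^{t\tilde\cA}u,e^{t\tilde\cA}v\rangle\,\mathrm{d}t$ is thus positive definite, with norm $\lesssim\max_s\rho_n(s)^{\gamma(s)}$. It satisfies~\eqref{eq:lyap} on $D_n$, so its matrix on $H_n$ is admissible.
\end{pf}

Stirling's formula turns Theorem~\ref{thm:growth} into necessary and sufficient conditions for each type of behavior.

\begin{cor}
If system~\eqref{eq:sys} is not degenerate, then
\[
\lim_{n\to\infty}\frac{\log\kappa_n}{n\log n}=
\begin{cases}
0&\text{if the system is GAS},\\
2-1/q&\text{if $N=0$ and the longest Jordan chain on $\mathbf{i}\mathbb{R}$ has length $q\ge1$},\\
2&\text{if }N\ge1.
\end{cases}
\]
In particular, the origin is Lyapunov stable exactly when the limit is at most $1$.
\end{cor}

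\subsection{Modified direct condition}

An eigenvector $u\in D_n$ with $\re s\ge0$ gives a matrix $G=-\re(uu^*)$ such that $\Gamma_nG=0$ and $\He(\mathbf{A}_nG)\preceq0$. To reach modes that are not polynomials, we allow a residual on the high-order coefficients and require a margin on the low-order ones. For $n\ge m$, consider the following LMI in a real symmetric matrix $G$ of size $n_x+n$, with no sign constraint:
\begin{equation}\label{eq:lmi}
\Gamma_nG=0,\qquad\He(\mathbf{A}_nG)\preceq m^2\begin{bmatrix}-6I_{n_x+m}&0\\0&I_{n-m}\end{bmatrix}.
\end{equation}

\begin{thm}\label{thm:lmi}
Let $m$ satisfy~\eqref{eq:m}.
\begin{itemize}
\item[(i)] If $G$ solves~\eqref{eq:lmi} for some $n\ge m$, then system~\eqref{eq:sys} is hyperbolic and $N=\ind(I+G)$.
\item[(ii)] There is $c_0>0$, depending only on $m$ and $n_x$, with the following property. If the system is hyperbolic and $\mu=1+\sup_{\xi\in\mathbb{R}}\|(\mathbf{i}\xi-\cA)^{-1}\|$, then~\eqref{eq:lmi} is feasible for every $n\ge m$ such that $(n/c_0)^n\ge\mu^4$.
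\end{itemize}
\end{thm}
\begin{pf}
Let $\mathcal{E}_m$ be the orthogonal projection on $H_m$.

(i) Take $y$ in the domain of $\cA^*$ and put $v=\cM^{-1}y$. Since $\cA^\dagger=\cM^{-1}\cA^*\cM$, Lemma~\ref{lem:gen} gives $v\in\cH^1$ and $\langle v,\cA^*y\rangle=\fa(v,v)$. The $\star$-orthogonal projection $\hat v$ of $v$ on $H_m$ satisfies $\|\hat v\|_\star^2=\langle\hat v,\mathcal{E}_my\rangle$, so $\|\hat v\|_\star\le\frac54\|\mathcal{E}_my\|$. By~\eqref{eq:star},
\[
\tfrac{25}{36}\|y\|^2\le\|v\|_\star^2\le\tfrac{25}{16}\|\mathcal{E}_my\|^2+\frac{\|z_v'\|^2}{25\omega}.
\]
Inserting this in~\eqref{eq:garding} yields
\[
2\re\langle\cM^{-1}y,\cA^*y\rangle\le-23\omega\|v\|_\star^2+\tfrac{625}{16}\omega\|\mathcal{E}_my\|^2\le-\tfrac{575}{36}\omega\|y\|^2+\tfrac{625}{16}\omega\|\mathcal{E}_my\|^2.
\]
For $\tau\in[\frac{16}{25},\frac{36}{25}]$, it follows that
\[
2\re\langle\tau\cM^{-1}y,\cA^*y\rangle\le-10\omega\|y\|^2+57\omega\|\mathcal{E}_my\|^2.
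\]
Extend $G$ by zero on $H_n^\perp$. Its range lies in $D_n$, so~\eqref{eq:lmi} gives
\[
2\re\langle Gy,\cA^*y\rangle=2\re\langle\mathbf{A}_nGy,y\rangle\le9\omega\|y\|^2-63\omega\|\mathcal{E}_my\|^2.
\]
The sum of the last two right-hand sides is at most $-\omega\|y\|^2$. By Lemma~\ref{lem:inertia}, the system is hyperbolic and $\ind(\tau\cM^{-1}+G)=N$ for each such $\tau$. Finally, $\frac{16}{25}\cM^{-1}\preceq I\preceq\frac{36}{25}\cM^{-1}$ and the index is monotone, so $\ind(I+G)=N$.

(ii) In this part, $c$ denotes constants that depend only on $m$ and $n_x$. Let $v_1,\dots,v_{n_x+m}$ be the canonical and Legendre basis of $H_m$. By cutting off near the endpoints, we approximate $v_j$ in $\cH$ by some $\tilde v_j\in\cD$, with $\|\cA\tilde v_j\|$ bounded in terms of $m$ and the accuracy. For $t\le1$,
\[
\|e^{t\cA}v_j-v_j\|\le c\|v_j-\tilde v_j\|+ct\|\cA\tilde v_j\|.
\]
Hence there is $t_0\in(0,1]$, depending only on $m$ and $n_x$, such that the vectors $w_j=e^{t_0\cA}v_j$ satisfy
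\begin{equation}\label{eq:frame}
\Big\|\sum_jw_jw_j^*-\mathcal{E}_m\Big\|\le\tfrac1{14}.
\end{equation}

Split $v_j=v_j^{\mathrm u}+v_j^{\mathrm s}$. Put $y_j(t)=e^{t\cA}v_j^{\mathrm s}$ for $t>0$ and $y_j(t)=-e^{t\cA}v_j^{\mathrm u}$ for $t<0$. The Fourier transform of $y_j$ is $(\mathbf{i}\xi-\cA)^{-1}v_j$. Plancherel's theorem and~\eqref{eq:analytic} give $\int_{\mathbb{R}}\|y_j\|^2\,\mathrm{d}t\le c\mu^2$. The functions $u_j=e^{t_0\cA}y_j$ are real and solve $\dot u_j=\cA u_j$ for $t\neq0$. Therefore
\begin{equation}\label{eq:gram}
\int_{\mathbb{R}}\operatorname{sgn}(t)\He\big((\cA u_j)u_j^*\big)\,\mathrm{d}t=-w_j^{\mathrm s}(w_j^{\mathrm s})^*-w_j^{\mathrm u}(w_j^{\mathrm u})^*\preceq-\tfrac12w_jw_j^*.
\end{equation}

Let $k=\lfloor n/2\rfloor$. The derivative $z_{u_j}^{(2k)}$ is the second component of $(\cA-\lambda)^ku_j$. By~\eqref{eq:analytic},
\[
\|(\cA-\lambda)^ke^{t_0\cA}\|\le\|(\cA-\lambda)e^{t_0\cA/k}\|^k\le(ck)^k.
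\]
Taylor's formula gives $\dist(z'',\mathbb{P}_{2k-3})\le\|z^{(2k)}\|/(2k-3)!$. With~\eqref{eq:interp}, we get
\begin{equation}\label{eq:gevrey}
\|u_j-\cI_nu_j\|+\|\cA(u_j-\cI_nu_j)\|\le\delta_n\|y_j\|,\qquad\delta_n=(c/n)^{n/2}.
\end{equation}
Define
\[
G=14m^2\sum_j\int_{\mathbb{R}}\operatorname{sgn}(t)\,(\cI_nu_j)(\cI_nu_j)^*\,\mathrm{d}t.
\]
This matrix is real and symmetric, and $\Gamma_nG=0$. Since $\|u_j\|+\|\cA u_j\|\le c\|y_j\|$, relations~\eqref{eq:frame}--\eqref{eq:gevrey} yield
\[
\He(\mathbf{A}_nG)\preceq-7m^2\mathcal{E}_m+\big(\tfrac12m^2+c\,\delta_n(1+\delta_n)\mu^2\big)I\qquad\text{on }H_n.
\]
If $(n/c_0)^n\ge\mu^4$, then $\delta_n\le\delta_n\mu^2\le(c/c_0)^{n/2}$. For $c_0$ large enough, the coefficient of $I$ is at most $m^2$, which gives~\eqref{eq:lmi}.
\end{pf}

\begin{rem}
For fixed $m$ and $n_x$, an order $(4+o(1))\log\mu/\log\log\mu$ suffices as $\mu\to\infty$. The test itself requires no knowledge of $\mu$, of an eigenvalue or of a converse functional.
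\end{rem}

\begin{rem}
Replacing $(A,\lambda)$ by $(A-\alpha I,\lambda-\alpha)$ replaces $\cA$ by $\cA-\alpha$. For any $\alpha>0$, the count of the shifted system is at most $N$. For small $\alpha>0$, the shifted system is hyperbolic and its count is $N$. Thus every system with $N\ge1$, hyperbolic or not, has a certificate of instability of the form~\eqref{eq:lmi} for shifted data.
\end{rem}

\subsection{Converse Lyapunov condition}

The norm of a converse functional can blow up when a sum of two eigenvalues approaches zero. An order based on approximating the functional would inherit this defect. We show instead that its dominant eigenvectors are uniformly smooth, however large the corresponding eigenvalues are.

\begin{thm}\label{thm:conv}
Let $g$ and $m$ satisfy~\eqref{eq:m}, and put
\begin{equation}\label{eq:nstar}
n^*=\Big\lceil\big(\tfrac12m^2+17gm\sqrt{n_x+m}\big)^{1/2}\Big\rceil.
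\end{equation}
If system~\eqref{eq:sys} has a converse functional $\cV$, then it is hyperbolic. For every $n\ge n^*$, the matrix $V_n$ is then nonsingular and has exactly $N$ negative eigenvalues.
\end{thm}
\begin{pf}
Write $\cV(u,v)=(\cP u,v)_\star$. By Lemma~\ref{lem:inertia}, the system is hyperbolic, $\ind\cV=N$ and $\cP$ is injective.

\emph{Step 1: an eigenbasis.} Integrating~\eqref{eq:lyap} along trajectories gives
\[
\cP=e^{\cA^\dagger}\cP e^{\cA}+\int_0^1e^{t\cA^\dagger}\cM^{-1}e^{t\cA}\,\mathrm{d}t.
\]
On the domain of $\cA^\dagger$, inequality~\eqref{eq:garding} gives $\|z_v'\|^2\le2\omega\|v\|_\star^2+2\|v\|_\star\|\cA^\dagger v\|_\star$. With the adjoint of~\eqref{eq:analytic}, this shows that $e^{t\cA^\dagger}:\cH\to\cH^1$ has norm $O(t^{-1/2})$ for $t\le1$. Hence $\cP$ is bounded from $\cH$ to $\cH^1$, and compact on $\cH$.

There is thus a $\star$-orthonormal basis $e_i=(x_i,z_i)\in\cH^1$ with $\cP e_i=p_ie_i$ and $p_i\ne0$. Equation~\eqref{eq:lyap} reads $\fa(u,\cP v)+\overline{\fa(v,\cP u)}=-\langle u,v\rangle$, and extends to $\cH^1$ by density. In particular,
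\begin{equation}\label{eq:entries}
p_j\,\fa(e_i,e_j)+p_i\,\overline{\fa(e_j,e_i)}=-\langle e_i,e_j\rangle.
\end{equation}

\emph{Step 2: diagonal entries.} For $i=j$, relations~\eqref{eq:entries}, \eqref{eq:garding} and~\eqref{eq:star} give
\[
0\le\|z_i'\|^2\le2\omega+\|e_i\|^2/p_i,\qquad\tfrac{25}{36}\le\|e_i\|^2\le\tfrac{25}{16}.
\]
So $1/p_i\ge-3\omega$ for all $i$. Define
\[
I_-=\{i:p_i<0\},\qquad I_+=\{i:p_i\ge1/(3\omega)\},\qquad F_\pm=\operatorname{span}\{e_i:i\in I_\pm\}.
\]
For $i\in I_\pm$ we have $\|z_i'\|^2\le7\omega$, and hence $\dist_\star(e_i,H_m)^2\le7/25$. The squared $\star$-norms of the $\star$-projections of all the $e_i$ on $H_m$ add up to $n_x+m$. Each set $I_\pm$ therefore has at most $\frac{25}{18}(n_x+m)$ elements, and
\begin{equation}\label{eq:trace}
\sum_{i\in I_\pm}\|z_i'\|^2\le10\omega(n_x+m).
\end{equation}

\emph{Step 3: blocks of constant sign.} Let $i,j$ range over one of the sets $I_\pm$, and put $k_{ij}=((\cA_0+\cK)e_i,e_j)_\star$. By~\eqref{eq:form} and~\eqref{eq:entries},
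\begin{equation}\label{eq:block}
\langle z_i',z_j'\rangle=\lambda\delta_{ij}+\frac{\langle e_i,e_j\rangle}{p_i+p_j}+\frac{p_jk_{ij}+p_i\overline{k_{ji}}}{p_i+p_j}.
\end{equation}
Since $p_i$ and $p_j$ have the same sign, the last term is a convex combination of $k_{ij}$ and $\overline{k_{ji}}$. By Bessel's inequality and~\eqref{eq:trace}, the matrix of these terms has Frobenius norm at most
\[
\sqrt2\,|(k_{ij})|_F\le\sqrt2\Big(\tfrac32|A-\lambda I|_F+10g\sqrt{10\omega(n_x+m)}\Big)\le\tfrac32\omega-|\lambda|+15gm\sqrt{n_x+m}.
\]
For a unit vector $(c_i)$, the middle term contributes
\[
\sum_{i,j}\frac{c_i\bar c_j\langle e_i,e_j\rangle}{p_i+p_j}=\pm\int_0^\infty\Big\|\sum_ic_i\exp(-|p_i|t)\,e_i\Big\|^2\mathrm{d}t\le\frac{25}{16}\cdot\frac{3\omega}{2}\le\tfrac52\omega.
\]
Thus~\eqref{eq:block} yields, for $v\in F_+$ and for $v\in F_-$,
\[
\|z_v'\|^2\le\Lambda\|v\|_\star^2,\qquad\Lambda=4\omega+15gm\sqrt{n_x+m}.
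\]
If $n\ge n^*$, then $\varepsilon:=9\Lambda/(25n^2)<1/3$. By~\eqref{eq:star}, $\dist_\star(v,H_n)^2\le\varepsilon\|v\|_\star^2$ on each of the two subspaces.

\emph{Step 4: the complement of $H_n$ is positive.} Let
\[
Z=\{u\in\cH:\cV(u,v)=0\text{ for all }v\in H_n\}.
\]
Take $u\in Z\setminus\{0\}$, scaled so that $y=\cP u$ has $\|y\|_\star=1$. Then $y$ is $\star$-orthogonal to $H_n$. Its $\star$-projections $y_\pm$ on $F_\pm$ satisfy
\[
\|y_\pm\|_\star^2=(y,y_\pm)_\star\le\dist_\star(y_\pm,H_n)\le\sqrt\varepsilon\,\|y_\pm\|_\star,
\]
so $\|y_\pm\|_\star^2\le\varepsilon$. Outside $I_+\cup I_-$ we have $1/p_i>3\omega$. Hence
\[
\cV(u,u)=\sum_i\frac{|(y,e_i)_\star|^2}{p_i}\ge3\omega(1-2\varepsilon)-3\omega\varepsilon>0.
\]
It follows that $Z\cap H_n=\{0\}$, so $V_n$ is nonsingular and $\cH=H_n\oplus Z$. This sum is $\cV$-orthogonal and $\cV$ is positive definite on $Z$. Therefore $\ind V_n=\ind\cV=N$.
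\end{pf}

Together with Lemma~\ref{lem:exist}, this gives the conjectured equivalence, for every sensor location $\theta_o$.

\begin{cor}
System~\eqref{eq:sys} is GAS if and only if it has a converse functional and $V_{n^*}\succ0$.
\end{cor}

\begin{rem}
The embedding of $\cH^1$ in $\cH$ is Hilbert--Schmidt. By Step~1, every converse functional is therefore given by a matrix and square-integrable kernels, as in~\cite{BLV}. Such a functional cannot obey the coercive lower bound stated in \cite[Theorems 2 and 4]{BLV}. The instability conditions of that paper need only positivity and remain valid, and none of our proofs uses that bound.
\end{rem}

\section{Examples}

\subsection{A scalar example}

\begin{exmp}\label{ex:scalar}
As in \cite[Example~1]{BLV}, take $n_x=1$, $A=a$, $B=-1$, $C=1$ and $\theta_o=1$.
\end{exmp}

\subsubsection{Spectral analysis}
For $\lambda<0$, the eigenvalues with $\re s\ge0$ are the roots in that half-plane of
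\[
s-a=1/\sinhc\sqrt{s-\lambda}.
\]
Put $a_0(\lambda)=-1/\sinhc\sqrt{-\lambda}$. The product formula $\sinhc\sqrt\zeta=\prod_{k\ge1}(1+\zeta/(k\pi)^2)$ shows that the right-hand side has modulus at most $|a_0(\lambda)|$ when $\re s\ge0$. So the system is GAS if $a<a_0(\lambda)$. It has the eigenvalue $0$ if $a=a_0(\lambda)$. If $a>a_0(\lambda)$, the intermediate value theorem gives a positive eigenvalue.

\subsubsection{Direct Lyapunov condition}
By Theorem~\ref{thm:feas}, the LMI~\eqref{eq:direct} is infeasible only on the half-line $\lambda=a+1\ge0$. One counterexample can be checked by hand. For $a=-1/2$ and $\lambda=-1$, the system is unstable because $a>-1/\sinh1$. Yet $\mathbf{A}_n$ has spectrum $\{-1/2,-1\}$, so its Lyapunov matrix solves~\eqref{eq:direct} at every order.

The region reported as infeasible in \cite[Fig.~3]{BLV} is thus feasible in exact arithmetic, away from that half-line. Theorem~\ref{thm:growth} suggests why a solver reports otherwise: the feasibility margin $1/\kappa_n$ decays like $(n!)^{-2}$, up to exponential factors.

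\subsubsection{Modified direct condition}
Theorem~\ref{thm:lmi} classifies every hyperbolic point $(a,\lambda)$. For fixed $m$ and $n$, the set of points that it certifies as unstable is semialgebraic, by the Tarski--Seidenberg theorem. No hierarchy with this property can also cover the marginal points.

\begin{prop}\label{prop:marginal}
Let $U_1,U_2,\dots$ be semialgebraic subsets of the $(a,\lambda)$ plane that contain no point where Example~\ref{ex:scalar} is GAS. Their union contains at most countably many points of the curve $a=a_0(\lambda)$, $\lambda<0$.
\end{prop}
\begin{pf}
Each point of the curve is a limit of GAS points. If it lies in $U_k$, it is therefore on the boundary of $U_k$. That boundary is contained in the zero set of a nonzero polynomial $p_k$. The function $a_0$ extends meromorphically to $\mathbb{C}$ with infinitely many poles, so it is not algebraic. Hence $p_k(a_0(\lambda),\lambda)$ is a nonzero analytic function of $\lambda<0$, and has at most countably many zeros.
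\end{pf}

\subsubsection{Converse Lyapunov condition}
On the box $|a|\le2$, $|\lambda|\le5$, we may take $g=1$ and $m=25$, which gives $n^*=50$. Wherever the converse functional exists in this box, the single matrix $V_{50}$ gives $N$, however close the point is to the stability boundary.

\subsection{A cascade example}

\begin{exmp}
Take $n_x=1$, $A=-1$, $B=0$, $C=1$ and $\lambda>0$.
\end{exmp}

The eigenvalues are $-1$ and $\lambda-k^2\pi^2$, $k\ge1$, so $N\ge\sqrt\lambda/\pi-1$. Lemma~\ref{lem:exist} applies for all but countably many $\lambda$. Since $V_n$ has size $n+1$, a correct count requires $n\ge\sqrt\lambda/\pi-2$. For any fixed $A,B,C$ and the smallest admissible $g$ and $m$, formula~\eqref{eq:nstar} gives $n^*=O(\sqrt\lambda)$. The growth in $\lambda$ of the counting order in Theorem~\ref{thm:conv} is therefore optimal up to a constant factor.

\section{Conclusions}

For system~\eqref{eq:sys} and Legendre projections, the two Lyapunov instability conditions of~\cite{BLV} behave differently. The direct condition detects only degenerate systems. For the other systems, the growth of its solutions identifies the type of stability. A modified LMI counts the unstable eigenvalues of every hyperbolic system. The converse condition is exact whenever its functional exists, and gives the same count at an explicit order.

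We have not optimized the constants or run numerical experiments, and the converse test still requires solving the Lyapunov equation. Natural next steps are the conditioning of~\eqref{eq:lmi} and extensions to systems of PDEs and to several space dimensions.

\appendices

\section{Proof of Lemma~\ref{lem:form}}\label{app:form}

The construction combines a boundary lifting, as in~\cite{LP}, with an integral change of the ODE state. We let the width of the integral shrink to zero at the boundary, so that the two changes are compatible.

Put $h=1/(12g)$, and choose $\varsigma=\pm1$ such that $\theta_o+\varsigma[0,h]\subset[0,1]$. For $0<r\le h$, define
\[
Jz(r)=\varsigma\int_0^r\Big(1-\frac\tau r\Big)z(\theta_o+\varsigma\tau)\,\mathrm{d}\tau,\qquad Mz(r)=\frac1r\int_0^rz(\theta_o+\varsigma\tau)\,\mathrm{d}\tau.
\]
The Cauchy--Schwarz inequality and Hardy's inequality give
\[
|Jz(r)|\le\sqrt{r/3}\,\|z\|,\qquad|Mz(h)|\le\|z\|/\sqrt h,\qquad\|Mz\|_{L^2(0,h)}\le2\|z\|.
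\]
Moreover, $(Jz)'(r)=\varsigma r^{-2}\int_0^r\tau z(\theta_o+\varsigma\tau)\,\mathrm{d}\tau$, so $|(Jz)'|\le M|z|$. Thus $Jz\in H^1(0,h)$ and $Jz(0)=0$ for every $z\in L^2$. For $z\in H^2$, integration by parts gives
\begin{equation}\label{eq:cancel}
z'(\theta_o)+J(z'')(r)=M(z')(r).
\end{equation}

Let $f(\theta)=\max(0,1-\theta/h)$, so that $\|f\|^2=h/3$ and $\|f'\|^2=1/h$. Products with $f$ are extended by zero beyond $h$. For $v=(x,z)\in\cH$, set
\[
\chi_v=f\,C(x+BJz),\qquad\cT v=\big(x+BJz(h),\ z-\chi_v\big).
\]
Since $\sqrt{gh/3}=1/6$, we have $|BJz(h)|\le\|z\|/6$, $\|fCx\|\le|x|/6$ and $\|fCBJz\|\le\|z\|/36$. Hence $\|\cT-I\|\le7/36<1/5$. Also $\chi_v\in H^1(0,1)$, $\chi_v(0)=Cx$, $\chi_v(1)=0$ and
\[
\|\chi_v'\|\le\sqrt{12}\,g|x|+\big(2+\tfrac1{\sqrt3}\big)g\|z\|\le\sqrt{19}\,g\|v\|\le6g\|v\|_\star.
\]

For $u\in\cH^1$, put $\mathcal{S}u=\big(BM(z_u')(h),\,-fCB\,M(z_u')\big)$. Then $\|\mathcal{S}u\|\le\sqrt{12+4}\,g\|z_u'\|=4g\|z_u'\|$. Define $\cK u$ by
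\[
(\cK u,v)_\star=\langle\mathcal{S}u,\cT v\rangle+\langle z_u',\chi_v'\rangle,\qquad v\in\cH,
\]
so that $\|\cK u\|_\star\le10g\|z_u'\|$.

If $u\in\cD$, then $(\cA-\lambda-\cA_0)u=(Bz_u'(\theta_o),z_u'')$. By~\eqref{eq:cancel}, the image of this vector under $\cT$ is $(0,z_u'')+\mathcal{S}u$. If $v\in\cH^1$, then $z_v-\chi_v$ vanishes at both ends. Therefore
\[
((\cA-\lambda-\cA_0)u,v)_\star=\langle z_u'',z_v-\chi_v\rangle+\langle\mathcal{S}u,\cT v\rangle=-\langle z_u',z_v'\rangle+(\cK u,v)_\star,
\]
which proves the lemma.

\section{Proof of Lemma~\ref{lem:modes}}\label{app:modes}

Rodrigues' formula and $j$ integrations by parts give, for smooth $z$,
\begin{equation}\label{eq:rodrigues}
\langle z,l_j\rangle=\eta_j\int_0^1z^{(j)}\,\mathrm{d}\beta_j,\qquad\eta_j=\frac{\sqrt{2j+1}\,j!}{(2j+1)!}\sim\frac{\sqrt{\pi/2}}{4^j\,j!}.
\end{equation}
Here $\beta_j$ is the probability measure with density proportional to $\theta^j(1-\theta)^j$. It converges weakly to the Dirac mass at $1/2$.

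For $u\in\Eu$, the function $z_u$ is smooth, and $z_u^{(2k)}$ is the second component of $(\cA-\lambda)^ku$. Since $s_b\ne\lambda$, the Jordan form gives
\begin{equation}\label{eq:powers}
\|(\cA|_{E_b}-\lambda)^k\|\le c\,(1+|k|)^{q_b}|s_b-\lambda|^k,\qquad k\in\mathbb{Z}.
\end{equation}

(a) On the finite-dimensional space $E_b$, both $\sup|z_u|$ and $\sup|z_u'|$ are bounded by a multiple of $\|u\|$. By~\eqref{eq:powers}, $\sup|z_u^{(j+2)}|\le c\,j^{q_b}|s_b-\lambda|^{j/2}\|u\|$ for $j\ge1$. Then~\eqref{eq:rodrigues} gives $|\langle z_u'',l_j\rangle|\le c\,j^{q_b}\|u\|/\rho_j(s_b)$. The ratio of consecutive bounds tends to zero, so their sum over $j\ge n-2$ is $\lesssim\|u\|/\rho_n(s_b)$. We conclude with~\eqref{eq:interp}.

(b) The map $u\mapsto z_u$ is injective on $\Eu$. Indeed, its kernel is invariant under $\cA$, and an eigenvector $(x,0)$ in it would make $(A,C)$ undetectable. Let $d=\dim\Eu$. By the Cayley--Hamilton theorem, every $z_u$ with $u\in\Eu$ solves a linear differential equation of order $2d$ with constant coefficients. Hence
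\[
R:u\mapsto\big(z_u^{(j)}(1/2)\big)_{0\le j<2d}
\]
is injective on $\Eu$.

Put $k=\lceil n/2\rceil$ and define
\[
O_nu=\Big(\frac{\langle z_u,l_{2k+j}\rangle}{\eta_{2k+j}}\Big)_{0\le j<2d}\quad(u\in\cH),\qquad R_nu=\Big(\int_0^1z_u^{(j)}\,\mathrm{d}\beta_{2k+j}\Big)_{0\le j<2d}\quad(u\in\Eu).
\]
The map $O_n$ vanishes on $H_n$, and $\|O_n\|\lesssim4^nn!$. By~\eqref{eq:rodrigues}, $O_n=R_n(\cA-\lambda)^k$ on $\Eu$. Since $R_n\to R$, the maps $R_n$ have uniformly bounded left inverses $R_n^+$ for large $n$. The operator
\[
\cJ_n=(\cA|_{\Eu}-\lambda)^{-k}R_n^+O_n
\]
is the identity on $\Eu$ and vanishes on $H_n$. Finally, $\pi_b$ commutes with $\cA$, so~\eqref{eq:powers} gives $\|\pi_b\cJ_n\|\lesssim\rho_n(s_b)$.

\begin{thebibliography}{99}
\bibitem{BLV} M.~Bajodek, H.~Lhachemi, and G.~Valmorbida. Instability conditions for reaction-diffusion-ODE systems. arXiv:2303.04446, 2023.
\bibitem{BGS} M.~Bajodek, F.~Gouaisbaut, and A.~Seuret. Necessary and sufficient stability condition for time-delay systems arising from Legendre approximation. arXiv:2205.03102, 2022.
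\bibitem{BSG2} M.~Bajodek, A.~Seuret, and F.~Gouaisbaut. On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation. arXiv:2207.08423, 2022.
\bibitem{BSG} L.~Baudouin, A.~Seuret, and F.~Gouaisbaut. Stability analysis of a system coupled to a heat equation. \emph{Automatica}, 99, 2019.
\bibitem{BCZ} M.~Breden, M.~Cadiot, and A.~Zurek. Constructive existence proofs and stability of stationary solutions to parabolic PDEs using Gegenbauer polynomials. arXiv:2603.27198, 2026.
\bibitem{DSWP} A.~Das, S.~Shivakumar, S.~Weiland, and M.~Peet. Representation and stability analysis of PDE-ODE coupled systems. arXiv:1812.07186, 2018.
\bibitem{GEM} M.~A. Gomez, A.~V. Egorov, and S.~Mondi\'e. Lyapunov matrix based necessary and sufficient stability condition by finite number of mathematical operations for retarded type systems. \emph{Automatica}, 108, 2019.
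\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 2nd edition, 1976.
\bibitem{LP} H.~Lhachemi and C.~Prieur. Stability analysis of reaction-diffusion PDEs coupled at the boundaries with an ODE. arXiv:2103.04775, 2021.
\bibitem{Lin} Z.~Lin. \emph{Low Gain Feedback}. Springer, 1999.
\bibitem{OS} A.~Ostrowski and H.~Schneider. Some theorems on the inertia of general matrices. \emph{J. Math. Anal. Appl.}, 4:72--84, 1962.
\bibitem{SC} A.~J. Sasane and R.~F. Curtain. Inertia theorems for operator Lyapunov inequalities. \emph{Systems \& Control Letters}, 43(2):127--132, 2001.
\bibitem{ZDG} K.~Zhou, J.~C. Doyle, and K.~Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\end{thebibliography}

\end{document}
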